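# The Entropy Price of Uncoordinated Triggering: Tight Gradient Complexity of Push-LSVRG-UP with Large Local Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopless variance reduction lets each agent of a network decide by a private coin when to recompute its local batch gradient. This paper determines what that independence costs. Suppose that $m$ agents hold $N$ smooth components in total, and that their objectives are strongly convex with condition number at least $25$. Let $H$ be the Shannon entropy of the agents' shares of the data. We consider all methods that read data as Push-LSVRG-UP does, through uniform samples and independent coins with constant probabilities. To reach accuracy $\epsilon\to0$ with high probability, every such method needs $\Omega\big(N(1+H)\ln(1/\epsilon)/\ln N\big)$ component gradients in the worst case, whatever its memory, communication and update rule. On every fixed, primitive directed network, a retuned Push-LSVRG-UP is optimal in this class as $N\to\infty$, including the leading constant. For equal local datasets, the optimal coefficient of $N\ln(1/\epsilon)/\ln N$ is $1+\frac12+\dots+\frac1m$, whereas one shared coin achieves $1$. For unequal datasets, probabilities logarithmic in the inverse data shares are order-optimal. In mean square, no method in the class improves on the order $N\ln(1/\epsilon)$.

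## 1 Introduction

When training data are spread over a network, passes over the local datasets are a major computational expense. Variance-reduced methods make these passes rare, and loopless methods let the agents schedule them independently. This paper asks how many gradient evaluations such methods need for the problem

$$
\min_{z\in\mathbb R^n}\ \tilde f(z):=\frac1m\sum_{i=1}^m f_i(z),\qquad f_i(z)=\frac1{q_i}\sum_{j=1}^{q_i}f_{i,j}(z),\tag{1}
$$

where agent $i$ holds $q_i$ of the $N=\sum_iq_i$ components.

Our starting point is Push-LSVRG-UP, due to Hu, Chen, Li, Shen and Zhang [1]. In this method, agent $i$ recomputes its batch gradient with its own probability $p_i$. For large datasets of comparable sizes, [1] obtains a mean-square complexity of $\mathcal O(\max_iq_i\ln(1/\epsilon))$ per agent. Remark 6 of [1] suggests that unequal probabilities might improve this result. We determine how much improvement is possible.

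### 1.1 Literature review

SVRG [2], SAGA [3] and loopless SVRG [4] converge linearly on strongly convex finite sums. Their decentralized descendants include GT-SVRG [5], PMGT-LSVRG [6] and, for unbalanced directed networks, Push-SAGA [7] and Push-LSVRG-UP [1]. Accelerated methods improve the dependence on the condition number and the network [8], [9]. All these guarantees contain a term of order at least $N\ln(1/\epsilon)$ in the total gradient count. The lower bound for digraphs in [10] and the exact rates for gradient tracking in [11] concern the effect of the network, not of the refresh times.

The closest work is that of Hannah, Liu, O'Connor and Yin [12]. For $N$ much larger than the condition number $Q$, they show that centralized SVRG with a small step-size needs only $\mathcal O(N\ln(1/\epsilon)/\ln(N/Q))$ gradients. They also prove a matching bound for oblivious linear iterative methods. This logarithmic gain is unavailable to span methods that use only independent samples [13]. Woodworth and Srebro [14] give lower bounds for arbitrary randomized algorithms. Han, Xie and Zhang [15] treat span methods in which a single coin triggers the full gradient. None of these results distinguishes independent coins from a shared coin.

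Several of our tools have earlier sources.

- The small step-size comes from [12].
- The hard instance is a branching version of Nesterov's chain [16]. Assigning links of a chain to different components is used in [15], and hiding a chain by random rotations is used in [14].
- Cutting a sequence into segments that contain every letter is Hébrard's arch factorization [17].
- Conditioning a Haar matrix on adaptive observations is standard in message passing [18].
- The level-by-level argument and the max-type delay inequality in our upper bound follow the analysis of asynchronous iterations [19], [20].

### 1.2 Statement of Contributions

All results concern the coefficient of $\ln(1/\epsilon)$ as $\epsilon\to0$. The lower bounds assume $Q\ge25$ and allow the dimension to grow with $1/\epsilon$.

1. Every method that uses uniform samples and independent coins with constant probabilities needs $\Omega(N(1+H)\ln(1/\epsilon)/\ln N)$ gradients. No span or memory assumption is made. For fixed $Q$, this exceeds the order in [12], [15] by the factor $1+H$, which can be as large as $1+\ln m$.
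2. Push-LSVRG-UP attains this order with high probability whenever $m\kappa\le N^{1-\zeta}$ for a fixed $\zeta>0$. Here $\kappa$, defined in (3), depends only on the network and $Q$. On a fixed network this gains a factor of order $\ln N$ over [1]. No such gain is possible in mean square.
3. Suppose that $N\to\infty$, $m\le N^{1/3}$ and $\kappa=N^{o(1)}$. Then our two bounds are asymptotically within a factor $4/3$. They have the same leading constant if $m=N^{o(1)}$, if $H\to\infty$, or if the datasets have equal sizes.
4. In that regime, unequal probabilities do not improve the leading term for equal datasets. For unequal datasets they can save a factor of order $\ln m$.

### 1.3 Organization

Section 2 gives the notation and assumptions. Section 3 recalls the algorithm and defines the class of methods. Section 4 states the main results and proves the auxiliary ones. Section 5 works out two examples, and Section 6 concludes. The Appendix completes the proofs of the theorems.

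## 2 Preliminaries

### 2.1 Basic Notations

Norms are Euclidean unless defined otherwise, and $N\ge2$.

**Table 1. Basic notations.**

| Symbol | Definition |
|---|---|
| $\omega_i$ | the data share $q_i/N$ |
| $H$ | the entropy $\sum_i\omega_i\ln(1/\omega_i)$ |
| $h_m$ | the harmonic number $1+\frac12+\dots+\frac1m$ |
| $\xi,\xi_1,\dots,\xi_m$ | independent exponential variables of mean one |
| $\Phi(r)$ | the cover time $\mathbb E\max_i\xi_i/r_i$, for $r\in(0,\infty)^m$ |
| $\mathcal H(r)$ | $\Phi(r)\sum_i\omega_ir_i$ |
| $\mathcal H^*$ | $\inf_r\mathcal H(r)$ |

Suppose that agent $i$ makes passes at Poisson rate $r_i$. Then $N\mathcal H(r)$ is the expected work done by the time every agent has made a pass. The function $\Phi$ is nonincreasing and satisfies $\Phi(tr)=\Phi(r)/t$, $\Phi(r)\ge1/r_i$ and $\Phi(1_m)=h_m$.

A geometric variable with success probability $p$ can be realized as $G=\lceil \xi/\ln\frac1{1-p}\rceil$, with $G=1$ if $p=1$. Since $p\le\ln\frac1{1-p}\le\frac p{1-p}$,

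$$
G\ge \xi/p-\xi,\qquad\text{and}\qquad G\le1+\xi/\lambda\ \text{ if }p=\min\{1,\lambda\}.\tag{2}
$$

### 2.2 Communication Network Model

Agent $j$ sends to agent $i$ with weight $A_{ij}\ge0$.

**Assumption 1.** The matrix $A$ is primitive and column-stochastic.

Let $\pi$ be the positive probability vector with $A\pi=\pi$, and let $\underline\pi=\min_i\pi_i$. The matrix $R=\operatorname{diag}(\pi)^{-1}A\operatorname{diag}(\pi)$ is row-stochastic and satisfies $\pi^\top R=\pi^\top$. Its mixing time $\tau$ is the least integer $t\ge1$ with $\max_i\sum_j|(R^t)_{ij}-\pi_j|\le1/2$.

### 2.3 Problem Reformulation

We keep the assumptions of [1].

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex.

**Assumption 3.** Each $f_{i,j}$ has an $L$-Lipschitz gradient.

Let $z^*$ solve (1), and define

$$
Q=\frac L\mu,\qquad\chi=\frac1{m\underline\pi}\ge1,\qquad\kappa=\chi\tau^2Q^2.\tag{3}
$$

Fix $m$, the sizes $q_i$, $\mu$ and $L$. Let $\mathcal P$ be the set of instances, in any dimension, that satisfy Assumptions 2 and 3 together with $\|z^*\|\le1$ and $\max_i\|\nabla f_i(z^*)\|\le L$. The last two conditions only fix a scale.

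**Remark 1.** The bound in [1] uses $\delta Q^2/(1-\sigma_A)^2$. There $\delta\ge\chi$ is a directivity constant, and $\sigma_A<1$ equals the norm of $R-1_m\pi^\top$ on $L^2(\pi)$. Since $\sum_j|(R^t)_{ij}-\pi_j|\le\sigma_A^t/\sqrt{\underline\pi}$, our $\kappa$ exceeds that quantity by at most a factor $\mathcal O(\ln^2(2/\underline\pi))$.

## 3 Algorithm Development

We index the gradient estimator as in the convergence analysis of [1], so that $g_k$ is evaluated at $z_k$.

**Algorithm 1 (Push-LSVRG-UP [1]).** Set $x_0^i=z_0^i=w_0^i=0$, $y_0^i=1$ and $v_{-1}^i=g_{-1}^i=0$, and compute $\nabla f_i(0)$. At iteration $k\ge0$, each agent $i$ performs four steps.

1. Draw $s$ uniformly from $\{1,\dots,q_i\}$ and set $g_k^i=\nabla f_{i,s}(z_k^i)-\nabla f_{i,s}(w_k^i)+\nabla f_i(w_k^i)$.
2. Set $v_k^i=\sum_jA_{ij}v_{k-1}^j+g_k^i-g_{k-1}^i$.
3. With probability $p_i$, set $w_{k+1}^i=z_k^i$ and compute $\nabla f_i(z_k^i)$. Otherwise set $w_{k+1}^i=w_k^i$.
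4. Set $x_{k+1}^i=\sum_jA_{ij}x_k^j-\alpha v_k^i$, $\;y_{k+1}^i=\sum_jA_{ij}y_k^j$ and $z_{k+1}^i=x_{k+1}^i/y_{k+1}^i$.

All samples and coins are independent. In the *shared-coin variant*, one coin per iteration triggers all agents together.

The lower bounds retain only the way in which Algorithm 1 reads the data.

**Definition 1.** An *uncoordinated method* has constant probabilities $p_i\in[0,1]$ and a fixed integer $J$. It operates as follows.

- At iteration $0$, every component is accessed.
- At each later iteration, agent $i$ accesses one uniformly drawn component. With probability $p_i$ it also accesses all of its components. These draws are independent, and together they form the *schedule*.
- At each iteration, the method obtains the gradient of every accessed component at up to $J$ points.
- These points are arbitrary measurable functions of all answers from earlier iterations, of the entire schedule, and of a private random seed.
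- The output $\hat z_K$ is a function of the same kind, using the answers from iterations $0,\dots,K-1$.

Its *work per iteration* is $W=m+\sum_ip_iq_i$. Thus a triggered agent pays for a whole pass.

Memory and communication are unrestricted. Algorithm 1 belongs to the class with $J=2$. For Algorithm 1 we charge the actual count $W=2m+\sum_ip_iq_i$ and measure the error by $\frac1m\sum_i\|z_K^i-z^*\|^2$. This is at least the squared error of the average iterate.

**Definition 2.** The *exponent* $\rho^*$ of a method is the supremum of all $\rho>0$ such that

$$
\sup_{\mathcal P}\ \mathbb P\big(\|\hat z_K-z^*\|^2>e^{-\rho K}\big)\to0\qquad(K\to\infty),
$$

and is $0$ if there is no such $\rho$. The *cost* of the method is $W/\rho^*$.

A method of cost $C$ uses $(C+o(1))\ln(1/\epsilon)$ work to reach squared error $\epsilon$ with probability tending to one. We consider three infima of the cost:

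- $C_{\rm opt}$, over all uncoordinated methods;
- $C_{\rm UP}$, over the parameters of Algorithm 1;
- $C_{\rm sh}$, over the parameters of its shared-coin variant.

By definition, $C_{\rm opt}\le C_{\rm UP}$.

## 4 Convergence Analysis

### 4.1 Main Results

**Theorem 1 (lower bounds).** Suppose that $Q\ge25$.

(a) Every uncoordinated method satisfies

$$
\frac W{\rho^*}\ge\frac{N\,\mathcal H(r)}{\ln(50m^3N)},\qquad\text{where } r_i=p_i+\frac1{q_i}.
$$

(b) If $N\to\infty$ and $m\le N^{1/3}$, then $C_{\rm opt}\ge(1-o(1))\,N\mathcal H^*/\ln(mN)$.

(c) If an uncoordinated method satisfies $\sup_{\mathcal P}\mathbb E\|\hat z_K-z^*\|^2=\mathcal O(e^{-\rho K})$ with $\rho>0$, then $W/\rho\ge N/2$.

The *large-data regime* means any sequence of settings with $N\to\infty$, $m\le N^{1/3}$ and $\kappa=N^{o(1)}$. It includes every fixed network and condition number with $N\to\infty$.

**Theorem 2 (upper bounds).** Suppose that Assumptions 1–3 hold.

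(a) With an absolute implied constant,

$$
C_{\rm UP}=\mathcal O\left(m\kappa+\frac{N(1+H)}{\ln\big(2+N/(m\kappa)\big)}\right).
$$

This is attained with $p_i=\min\{1,\ t(1+\ln(N/q_i))\}$ for a suitable $t>0$.

(b) In the large-data regime,

$$
C_{\rm UP}\le(1+o(1))\frac{N\mathcal H^*}{\ln N},\qquad C_{\rm sh}\le(1+o(1))\frac N{\ln N}.
$$

(c) If in addition $H\to\infty$, then $C_{\rm UP}\le(1+o(1))\,N\mathcal H^*/\ln(mN)$.

Lemma 1 below shows that $\max\{1,H\}\le\mathcal H^*\le H+\ln(1+H)+2$. The two theorems therefore match.

**Corollary 1.** Suppose that Assumptions 1–3 hold and $Q\ge25$.

(a) If $m\kappa\le N^{1-\zeta}$ with $\zeta>0$, then $C_{\rm opt}$ and $C_{\rm UP}$ are both $\Theta(N(1+H)/\ln N)$. The constants depend only on $\zeta$.

(b) In the large-data regime, suppose that $m=N^{o(1)}$, or $H\to\infty$, or all $q_i$ are equal. Then

$$
C_{\rm opt}\sim C_{\rm UP}\sim\frac{N\mathcal H^*}{\ln(mN)}.
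$$

The proofs are in the Appendix.

**Table 2. Total gradients per unit of $\ln(1/\epsilon)$, for a fixed network, fixed $Q\ge25$ and $N\to\infty$.**

| Methods | Criterion | Cost |
|---|---|---|
| Push-LSVRG-UP with comparable $q_i$ [1] | mean square | $\mathcal O(N)$ |
| Centralized SVRG [12] | expectation | $\Theta(N/\ln N)$ |
| All uncoordinated methods (this work) | mean square | at least $N/2$ |
| All uncoordinated methods (this work) | high probability | at least $(1-o(1))\mathcal H^*N/\ln N$ |
| Tuned Push-LSVRG-UP (this work) | high probability | $(1+o(1))\mathcal H^*N/\ln N$ |
| Shared-coin variant (this work) | high probability | at most $(1+o(1))N/\ln N$ |

**Remark 2.** The proof of Proposition 1 makes the success probability tend to zero. Parts (a) and (b) of Theorem 1 therefore hold at any fixed confidence level. Part (a) also covers mini-batches. If agent $i$ draws and pays for $s_i$ samples per iteration, the same proof applies with $r_i=p_i+s_i/q_i$.

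### 4.2 Sketch of the Proof

The hard instance has one block of coordinates for each word over an alphabet of components. A block of $z^*$ stays hidden until its word occurs as a subsequence of the schedule. By repeatedly choosing the agent that is read last, we find many hidden words that use only one letter per cover time. The error can therefore shrink only by a polynomial factor in $N$ per cover time.

Conversely, Algorithm 1 with a small step-size quickly reaches an error far below that of its anchors $w^i$. Once every agent has refreshed, the anchors inherit this smaller error. To see this effect, we condition on the coins before taking expectations.

Both bounds thus reduce to minimizing the work per cover time. Heuristically, covering all agents in unit time requires $\sum_ie^{-r_i}\lesssim1$. This is Kraft's inequality, which explains the appearance of entropy.

### 4.3 Auxiliary Results

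**Lemma 1.** We have $\max\{1,H\}\le\mathcal H^*\le H+\ln(1+H)+2$. Moreover, $\mathcal H^*\le h_m$, with equality if all $q_i$ are equal. The choice $r_i=1+\ln(1/\omega_i)$ gives $\mathcal H(r)\le2(1+H)$.

*Proof.* The bound $\Phi(r)\ge1/\min_ir_i$ gives $\mathcal H^*\ge1$. The choice $r=1_m$ gives $\mathcal H^*\le h_m$.

Scale $r$ so that the numbers $\nu_i=\omega_ir_i$ sum to one. The variables $-\ln(1-e^{-\xi_i})/\nu_i$ are independent exponentials with rates $\nu_i$. Their minimum $E$ is exponential with mean one. It is independent of the minimizing index $I$, and $\mathbb P(I=i)=\nu_i$. Since $\xi_I=-\ln(1-e^{-\nu_IE})$,

$$
\mathcal H(r)=\Phi(r)\ge\mathbb E\frac{\xi_I}{r_I}=\sum_i\omega_i\varphi(\nu_i),\qquad
\varphi(\nu):=\mathbb E\big[-\ln(1-e^{-\nu E})\big]=\sum_{j\ge1}\frac1{j(1+j\nu)}.
$$

Comparison with an integral gives $\varphi(\nu)\ge\ln(1+1/\nu)$. By Gibbs' inequality, $\mathcal H(r)\ge\sum_i\omega_i\ln(1/\nu_i)\ge H$. The function $\varphi$ is convex, so for equal sizes $\mathcal H(r)\ge\varphi(1/m)=h_m$.

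Now let $r_i=b+\ln(1/\omega_i)$ with $b\ge1$. For $t\ge1$,

$$
\mathbb P(\max_i\xi_i/r_i>t)\le e^{-bt}\sum_i\omega_i^t\le e^{-bt}.
$$

Hence $\mathcal H(r)\le(H+b)(1+e^{-b}/b)\le H+b+e^{-b}(1+H)$. The choices $b=1+\ln(1+H)$ and $b=1$ give the remaining claims. ∎

We next construct the hard instances. An *alphabet* is a family of disjoint nonempty sets of index pairs $(i,j)$, called *letters*. A letter $b$ has weight $c_b=\sum_{(i,j)\in b}1/(mq_i)$, so $\sum_bc_b\le1$. The weight $c_{\mathbf b}$ of a word $\mathbf b$ is the product of the weights of its letters.

Fix $l,d\ge1$. A vector $x$ has one block $x_{\mathbf b}\in\mathbb R^d$ for each word of length at most $l$, including the empty word $\varnothing$. Attach an orthogonal $d\times d$ matrix $O_{\mathbf b}$ to each nonempty word. For a letter $b$, define the operator $S_b$ by

$$
(S_bx)_{\mathbf bb}=O_{\mathbf bb}\,x_{\mathbf b}\qquad(|\mathbf b|<l),
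$$

with all other blocks zero. Put $S=\sum_bc_bS_b$.

Fix a unit vector $o_\varnothing\in\mathbb R^d$ and set $o_{\mathbf bb}=O_{\mathbf bb}\,o_{\mathbf b}$. For $(i,j)\in b$, define

$$
f_{i,j}(x)=9\mu\Big(\tfrac12\|x\|^2+\tfrac{\beta^2}2\|Sx\|^2-\beta\langle x,S_bx\rangle-\tfrac12\langle o_\varnothing,x_\varnothing\rangle\Big).\tag{4}
$$

If $(i,j)$ belongs to no letter, omit the third term. We take $\beta=1/3$. If a single letter contains all components, we also allow $\beta=2/3$.

**Lemma 2.** If $Q\ge25$, the instance (4) belongs to $\mathcal P$, and $z^*_{\mathbf b}=\frac12\beta^{|\mathbf b|}c_{\mathbf b}\,o_{\mathbf b}$. Only the third term of (4) depends on the matrices $O_{\mathbf b}$.

*Proof.* The operators $S_b$ have norm one and mutually orthogonal ranges. Hence

$$
\|Sx\|^2=\Big(\sum_bc_b^2\Big)\sum_{|\mathbf b|<l}\|x_{\mathbf b}\|^2\le\|x\|^2,
$$

which does not involve the matrices.

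For $\beta=1/3$, each Hessian has spectrum in $9\mu[1-2\beta,(1+\beta)^2]=[3\mu,16\mu]$. For $\beta=2/3$ we have $S=S_b$, and the Hessian $9\mu(I-\beta S)^\top(I-\beta S)$ has spectrum in $[\mu,25\mu]$.

Let $o$ be the vector whose only nonzero block is $o_\varnothing$, placed at the empty word. Since $\langle o,Sx\rangle=0$, the function $\tilde f(x)$ equals $\frac{9\mu}2\|(I-\beta S)x-o/2\|^2$ up to a constant. Thus $z^*=\frac12\sum_{j=0}^l\beta^jS^jo$, which gives the stated blocks. It also gives $\|z^*\|^2\le\frac1{4(1-\beta^2)}\le1$. Finally, all components have the same linear term, so $\|\nabla f_i(z^*)\|=\|(\nabla^2f_i-\nabla^2\tilde f)z^*\|\le L$. ∎

A letter is *accessed* when one of its components is accessed. For a word $b_1\cdots b_l$, put $k_1=0$. For $j\ge2$, let $k_j$ be the first iteration after $k_{j-1}$ at which $b_j$ is accessed. Call the word *unread at time $K$* if $k_l\ge K$.

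**Lemma 3.** Fix an uncoordinated method, an alphabet, an allowed $\beta$, integers $K,l\ge1$ and $\eta>0$. There is an instance (4) on which, with probability at least $1-\eta$,

$$
\|\hat z_K-z^*\|^2\ge\frac{\beta^{2l}}8\sum_{|\mathbf b|=l,\ \mathbf b\text{ unread at }K}c_{\mathbf b}^2.\tag{5}
$$

*Proof.* Draw the matrices independently from Haar measure. Fix the schedule and the seed. Put $\bar n=2JNK$ and take $d>\bar n$.

We use the following standard fact. Suppose that a Haar matrix $O$ is probed adaptively by products $Ox$ and $O^\top x'$. Let $\mathcal K$ be the span of the inputs $x$ and the outputs $O^\top x'$. Given the results, $O$ is determined on $\mathcal K$ and is a uniformly random isometry from $\mathcal K^\perp$ onto $(O\mathcal K)^\perp$. This follows by induction. Each new product reveals at most the image or preimage of one known unit vector under the remaining isometry. By invariance, the isometry between the two new orthogonal complements is again uniform.

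Fix an unread word $b_1\cdots b_l$, and replace each $k_j$ by $\min\{k_j,K\}$. Write $O_j$ and $o_j$ for the matrix and vector of its prefix of length $j$, so that $o_j=O_jo_{j-1}$. Condition on all matrices other than $O_1,\dots,O_l$.

Whenever a component in $b_j$ is queried at $x$, reveal $O_jx_{b_1\cdots b_{j-1}}$ and $O_j^\top x_{b_1\cdots b_j}$. By Lemma 2, these vectors determine the gradients. Let $\mathcal F_k$ be generated by the vectors revealed before iteration $k$. Put $\mathcal G_j=\sigma(\mathcal F_{k_j},O_{j+1},\dots,O_l)$.

We claim that, for $1\le j\le l$, every $\mathcal G_j$-measurable vector $u$ with $\|u\|\le1$ satisfies

$$
\mathbb E\langle u,o_j\rangle^2\le\varepsilon_j,\qquad\text{where }\varepsilon_0=0,\quad\varepsilon_j=\bar n\varepsilon_{j-1}+\frac1{d-\bar n}.\tag{6}
$$

Let $\mathcal K_j$ be the subspace on which $O_j$ has been revealed before iteration $k_j$. Its dimension is at most $\bar n$. Write $o_{j-1}=o'+o''$ with $o'\in\mathcal K_j$ and $o''\perp\mathcal K_j$.

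For $j=1$ we have $o'=0$. For $j\ge2$, every query to $b_j$ before iteration $k_j$ was made at an iteration at most $k_{j-1}$. Its query point is therefore $\mathcal F_{k_{j-1}}$-measurable. Since $O_j$ is $\mathcal G_{j-1}$-measurable, $\mathcal K_j$ has a $\mathcal G_{j-1}$-measurable orthonormal basis. The induction hypothesis gives $\mathbb E\|o'\|^2\le\bar n\varepsilon_{j-1}$.

Now condition on $\mathcal F_{k_j}$ and all matrices except $O_j$. This fixes $u$, $o''$ and $O_jo'$. The vector $O_jo''$ is uniform on a centered sphere of radius at most one, in a space of dimension at least $d-\bar n$. Hence $\mathbb E\langle u,o_j\rangle^2\le\mathbb E\|o'\|^2+1/(d-\bar n)$. This proves (6).

Let $u_{\mathbf b}$ be the normalized block $(\hat z_K)_{\mathbf b}$, or zero if that block vanishes. Then

$$
\|(\hat z_K)_{\mathbf b}-z^*_{\mathbf b}\|^2\ge\|z^*_{\mathbf b}\|^2\big(1-\langle u_{\mathbf b},o_{\mathbf b}\rangle^2\big).
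$$

For an unread word we have $k_l=K$, so (6) applies to $u_{\mathbf b}$. Summing over unread words, Markov's inequality shows that $\sum c_{\mathbf b}^2\langle u_{\mathbf b},o_{\mathbf b}\rangle^2>\frac12\sum c_{\mathbf b}^2$ with probability at most $2\varepsilon_l$. Outside this event, (5) holds.

Choose $d$ so large that $2\varepsilon_l\le\eta$, and average over the schedule and the seed. By Fubini's theorem, some fixed choice of the matrices has the required property. ∎

**Proposition 1.** Suppose that $Q\ge25$. For real $u\ge1$, put $r_i^u=p_i+\lceil q_i/u\rceil/q_i$. Every uncoordinated method satisfies

$$
\rho^*\le1\qquad\text{and}\qquad\rho^*\Phi(r^u)\le\ln(18m^2u)+\rho^*h_m.\tag{7}
$$

*Proof.* First use one letter containing all components, with $\beta=2/3$ and $l=K+1$. The only word of length $l$ is unread, so Lemma 3 gives $\rho^*\le\ln(9/4)<1$.

For the second bound, let $\ell_i=\lceil q_i/u\rceil$. Form $n_i=\lfloor q_i/\ell_i\rfloor\ge q_i/(2\ell_i)$ disjoint letters of size $\ell_i$ from the components of agent $i$. Each such letter satisfies

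$$
c_b^2=\frac{\ell_i^2}{m^2q_i^2}\ge\frac1{2m^2u\,n_i}.\tag{8}
$$

At each iteration $k\ge1$, it is accessed with a probability $r_i'\in(0,r_i^u]$ that depends only on $i$.

We build a random word. For each position $j$, independently of everything else, choose one uniformly random letter of each agent as its representative. Let $b_1$ be the representative of agent $1$. For $j\ge2$, let $b_j$ be the representative whose first access after $k_{j-1}$ comes last. Break ties by agent index.

The increments $k_j-k_{j-1}$ are independent and identically distributed. Each is a maximum of independent geometric variables with parameters $r'_i$. By (2), their mean $T$ satisfies $T\ge\Phi(r^u)-h_m$.

A prescribed word can be produced only if each of its letters is a representative at its position. Given the schedule, the probability of producing $\mathbf b$ is thus at most $\prod_j1/n_{i(b_j)}$, where $i(b)$ is the agent that owns $b$. By (8),

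$$
\sum_{|\mathbf b|=l,\ \mathbf b\text{ unread at }K}c_{\mathbf b}^2\ge(2m^2u)^{-l}\,\mathbb P(k_l\ge K\mid\text{schedule}).
$$

Fix $\zeta>0$ and take $l=\lceil(1+\zeta)K/T\rceil$. The law of large numbers gives $\mathbb P(k_l\ge K)\to1$. So the conditional probability above is at least $1/2$ with probability tending to one.

Apply Lemma 3 with $\beta=1/3$ and $\eta=1/K$. On the resulting instances, the squared error is at least $\frac1{16}(18m^2u)^{-l}$ with probability tending to one. Letting $\zeta\to0$ gives $\rho^*T\le\ln(18m^2u)$, and (7) follows. ∎

We now turn to Algorithm 1. Define

$$
a=\alpha\mu,\qquad\gamma=\frac a2,\qquad\theta_1=(512a\kappa)^2,\qquad\theta_2=\frac{64aQ^2}{m^2}.
$$

Let $t_i(k)$ be the last iteration before $k$ at which agent $i$ was triggered, or $0$ if there is none. Then $w_k^i=z^i_{t_i(k)}$.

**Lemma 4.** Suppose that Assumptions 1–3 hold and $0<a\le1/(512\kappa)$. There are constants $k_0$ and $M_0$, depending only on $A$ and $Q$, with the following property. For every instance in $\mathcal P$ and every realization of the coins, there are numbers

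$$
\Psi_k\ge\max_i\mathbb E\big[\|z_k^i-z^*\|^2\mid\text{coins}\big]
$$

such that $\Psi_k\le M_0$ for $k\le k_0$, and for $k\ge k_0$,

$$
\Psi_{k+1}\le e^{-\gamma}\max\Big\{\Psi_k,\ \ \theta_1\max_i\Psi_{t_i(k)},\ \ \theta_2\sum_i\Psi_{t_i(k)}\Big\}.\tag{9}
$$

*Proof.* All expectations are conditional on the coins. Translate the problem so that $z^*=0$. This replaces $x_k^i$ by $x_k^i-y_k^iz^*$ and preserves the recursion.

*Step 1: norms.* For a random stacked vector $u$, put $|u|=\max_i(\mathbb E\|u^i\|^2)^{1/2}$. Call $u$ *centered* if $\sum_i\pi_iu^i=0$. Minkowski's inequality gives $|Ru|\le|u|$, and $|R^\tau u|\le|u|/2$ for centered $u$. On centered vectors, the norm $|u|_\star=\sup_{t\ge0}2^{t/\tau}|R^tu|$ therefore satisfies

$$
|u|\le|u|_\star\le2|u|,\qquad|Ru|_\star\le2^{-1/\tau}|u|_\star\le\Big(1-\frac1{2\tau}\Big)|u|_\star.
$$

*Step 2: agreement and tracking errors.* Define

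$$
\bar x_k=\frac1m\sum_ix_k^i,\qquad e_k^i=\frac{x_k^i}{m\pi_i}-\bar x_k,\qquad\tilde g_k^i=\frac{g_k^i-\nabla f_i(0)}{m\pi_i},\qquad u_k^i=\frac{v_k^i}{m\pi_i}-\tilde g_k^i.
$$

Both $e_k$ and $u_k$ are centered. For $u_k$, this follows from $\sum_iv_k^i=\sum_ig_k^i$ and $\sum_i\nabla f_i(0)=0$. Algorithm 1 gives

$$
u_{k+1}=Ru_k+(R-I)\tilde g_k,\qquad e_{k+1}=Re_k-\alpha u_k-\alpha(I-1_m\pi^\top)\tilde g_k.
$$

Write $g_k^i-\nabla f_i(0)$ as $\nabla f_{i,s}(z_k^i)-\nabla f_{i,s}(0)$ minus the deviation of $\nabla f_{i,s}(w_k^i)-\nabla f_{i,s}(0)$ from its mean over $s$. This gives $|\tilde g_k|\le\chi LZ_k$, where $Z_k=|z_k|+|w_k|$. Hence $(R-I)\tilde g_k$ and $(I-1_m\pi^\top)\tilde g_k$ both have $\star$-norm at most $4\chi LZ_k$.

With $X_k=3Q|e_k|_\star$ and $U_k=12\tau Q\alpha|u_k|_\star$, we obtain

$$
\begin{aligned}
X_{k+1}&\le\Big(1-\frac1{2\tau}\Big)X_k+\frac1{2\tau}\Big(\frac{U_k}2+24a\kappa Z_k\Big),\\
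U_{k+1}&\le\Big(1-\frac1{2\tau}\Big)U_k+\frac1{2\tau}\cdot96a\kappa Z_k.
\end{aligned}\tag{10}
$$

*Step 3: the average.* Let $D_k=(\mathbb E\|\bar x_k\|^2)^{1/2}$ and $C_k=|z_k-1_m\otimes\bar x_k|$. We have $\bar x_{k+1}=\bar x_k-\frac\alpha m\sum_ig_k^i$.

Given the past, the estimators $g_k^i$ are independent. They have means $\nabla f_i(z_k^i)$ and variances at most $L^2\|z_k^i-w_k^i\|^2$. Since $\alpha\le1/L$, we also have $\|x-\alpha\nabla\tilde f(x)\|\le(1-a)\|x\|$. So the conditional mean of $\bar x_{k+1}$ has root mean square at most $(1-a)D_k+aQC_k$. Convexity of the square gives

$$
D_{k+1}^2\le(1-a)D_k^2+aQ^2C_k^2+\frac{2a^2Q^2}{m^2}\sum_i\mathbb E\big(\|z_k^i\|^2+\|w_k^i\|^2\big).\tag{11}
$$

*Step 4: the initial phase.* Since $y_k\to m\pi$, we can choose $k_0$ such that $|m\pi_i/y_k^i-1|\le1/(8Q)$ for all $i$ and $k\ge k_0$. Put $V_k=\max\{D_k,X_k,U_k\}$. The identity $z_k^i=(m\pi_i/y_k^i)(e_k^i+\bar x_k)$ gives, for $k\ge k_0$,

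$$
QC_k\le\tfrac38X_k+\tfrac18D_k\le\tfrac12V_k,\qquad|z_k|\le2V_k.\tag{12}
$$

For every $k$ we have $y_k\ge\pi$, because $y_0\ge\pi$. Hence $|z_k|\le m(|e_k|+D_k)$. Also $C_k\le|z_k|+D_k$ and $|w_k|\le\max_{t\le k}|z_t|$. Initially, $D_0\le1$, $|e_0|\le\chi+1$ and $|u_0|\le\chi L$.

Iterating (10) and (11) for $k_0$ steps therefore bounds $|z_k|^2$ and $4V_k^2$, for $k\le k_0$, by a constant $M_0$ that depends only on $A$ and $Q$. Set $\Psi_k=M_0$ for $k<k_0$ and $\Psi_k=4V_k^2$ for $k\ge k_0$. Then $|z_k|^2\le\Psi_k$ and $\mathbb E\|w_k^i\|^2\le\Psi_{t_i(k)}$ for all $k$.

*Step 5: contraction.* Fix $k\ge k_0$ and write the maximum in (9) as $4M^2$. Then $V_k\le M$. Since $\theta_1\le1$,

$$
Z_k\le2M+\frac{2M}{\sqrt{\theta_1}}\le\frac{M}{128a\kappa}.
$$

By (10), both $X_{k+1}$ and $U_{k+1}$ are at most $(1-\frac1{8\tau})M\le(1-\gamma)M$. By (11) and (12),

$$
D_{k+1}^2\le\Big(1-a+\frac a4+\frac a{64}+\frac a8\Big)M^2\le(1-\gamma)M^2.
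$$

This proves (9). ∎

The next two lemmas use a common observation. Suppose that $\Psi_k\le M_0e^{-\Gamma_k}$, where $\Gamma_k$ depends on the coins but not on the instance, and $\Gamma_k/k\to\rho_0$ almost surely. By Markov's inequality, the failure probability at rate $\rho$ is at most $\mathbb E\min\{1,M_0e^{\rho K-\Gamma_K}\}$. For $\rho<\rho_0$ this tends to zero, uniformly over $\mathcal P$. Hence $\rho^*\ge\rho_0$.

**Lemma 5.** In the setting of Lemma 4, suppose that $\theta:=\max\{\theta_1,m\theta_2\}\le1/2$. For every $r\in(0,\infty)^m$ there is $t>0$ such that Algorithm 1 with $p_i=\min\{1,tr_i\}$ has cost at most

$$
\left(\sqrt{\frac{8m}a}+\sqrt{\frac{N\mathcal H(r)}{\ln(1/\theta)}}\right)^2.\tag{13}
$$

The shared-coin variant attains (13) with $\mathcal H(r)$ replaced by $1$.

*Proof.* Say that a time $k\ge k_0$ has *level $M$* if $\Psi_k$ and all $\Psi_{t_i(k)}$ are at most $M$. Time $k_0$ has level $M_0$.

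Suppose that $k$ has level $M$. By (9) and $t_i(k+1)\in\{t_i(k),k\}$, all later times have level $M$. Induction then gives $\Psi_{k+j}\le\max\{e^{-\gamma j},\theta\}M$. So $\Psi$ is at most $\theta M$ from time $k+B$ onward, where $B=\lceil\ln(1/\theta)/\gamma\rceil$. Once every agent has been triggered at or after iteration $k+B$, the next time has level $\theta M$.

Repeat this cycle. Put $F=\Phi(tr)$. The cycle lengths are independent and identically distributed, with mean at most $B+1+F$ by (2). The strong law and the observation above give

$$
\rho^*\ge\frac{\ln(1/\theta)}{B+1+F}.
$$

Moreover, $W\le2m+N\mathcal H(r)/F$. As $t$ varies, $F$ takes every positive value, and

$$
\min_{F>0}\Big(2m+\frac{N\mathcal H(r)}F\Big)(B+1+F)=\Big(\sqrt{2m(B+1)}+\sqrt{N\mathcal H(r)}\Big)^2.
$$

Since $B+1\le(4/a)\ln(1/\theta)$, this proves (13). For a shared coin, take $p=\min\{1,1/F\}$. The bound on the mean cycle length is unchanged, and $W\le2m+N/F$. ∎

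Lemma 5 treats all anchors as if they were as old as the oldest one. The next lemma uses the fact that few anchors are that old.

**Lemma 6.** In the setting of Lemma 4, put $\vartheta=\max\{\theta_1,\theta_2\}$ and $\Lambda=\ln\frac1{2\vartheta}$. Suppose that $0<\eta\le1/4$ and $2m\vartheta\le\eta^2$. Choose

$$
p_i=\min\{1,\lambda_i\},\qquad\lambda_i=\frac{\gamma}{(1-\eta)\Lambda}\ln\frac1{\eta^2\omega_i}.
$$

Then Algorithm 1 has cost at most

$$
\frac1{1-2\eta}\left(\frac{4m}a+\frac{N\big(H+2\ln(1/\eta)\big)}{(1-\eta)\Lambda}\right).\tag{14}
$$

*Proof.* Extend the coins independently to negative times. Let $G_i(k)$ be the time elapsed since the last success of coin $i$ strictly before $k$. It is geometric with parameter $p_i$, and $k-t_i(k)\le G_i(k)$. Call $k$ *good* if $\vartheta\sum_ie^{\gamma G_i(k)}\le1$.

Put $M_k=M_0$ for $k\le k_0$. For $k\ge k_0$, put $M_{k+1}=e^{-\gamma}M_k$ if $k$ is good, and $M_{k+1}=M_k$ otherwise. The sequence $\Sigma_k=\vartheta\sum_iM_{t_i(k)}$ is nonincreasing.

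We show by induction that $\Psi_k\le M_k$ and $e^{-\gamma}\Sigma_k\le M_k$. Both hold for $k\le k_0$. For $k\ge k_0$, inequality (9) and the monotonicity of $\Sigma$ give

$$
\max\{\Psi_{k+1},\ e^{-\gamma}\Sigma_{k+1}\}\le e^{-\gamma}\max\{M_k,\Sigma_k\}.
$$

If $k$ is good, then $M_{t_i(k)}\le e^{\gamma G_i(k)}M_k$ gives $\Sigma_k\le M_k$, so the right side equals $M_{k+1}$. Otherwise, the induction hypothesis bounds it by $M_k=M_{k+1}$.

It remains to bound the density of good times. Put $Y_i=\vartheta e^{\gamma G_i(k)}$ and $s_i=\min\{1,(1-\eta)\lambda_i/\gamma\}$. By (2) and $e^\gamma\le2$, we may take $Y_i\le e^{-\Lambda+\gamma\xi_i/\lambda_i}$. Hence

$$
\mathbb E\min\{1,Y_i\}\le\mathbb EY_i^{s_i}\le\frac{e^{-s_i\Lambda}}{1-s_i\gamma/\lambda_i}\le\frac{\max\{2\vartheta,\ \eta^2\omega_i\}}\eta.
$$

If $k$ is not good, then $\sum_i\min\{1,Y_i\}\ge1$. This has probability at most $(2m\vartheta+\eta^2)/\eta\le2\eta$.

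The indicator of a good time is a stationary function of the independent coins. By the ergodic theorem, good times have almost sure density at least $1-2\eta$. Thus $\rho^*\ge(1-2\eta)\gamma$. Dividing $W\le2m+\sum_iq_i\lambda_i$ by this bound gives (14). ∎

## 5 Case Studies

The following examples are consequences of the theorems; no numerical experiments are reported. In both, $Q\ge25$.

### 5.1 Case Study One: Equal Local Datasets

Let $q_i=q$ for all $i$, in the large-data regime. By Corollary 1 and Lemma 1, the optimal cost per agent is

$$
(1+o(1))\,\frac{h_m\,q}{\ln(m^2q)}.
$$

Push-LSVRG-UP attains it with equal probabilities. Neither unequal probabilities, momentum nor gradient tables can improve the leading term.

A shared coin does improve it when $m\ge2$, since

$$
\frac{C_{\rm opt}}{C_{\rm sh}}\ge(1-o(1))\,\frac{h_m\ln N}{\ln(mN)}\ge\Big(\frac34-o(1)\Big)h_m.
$$

For two agents, independent coins already cost asymptotically at least $3/2$ times as much as a shared coin. For $m=N^s$ with fixed $0<s\le1/3$, we get $C_{\rm opt}\sim\frac s{1+s}N$. In this case the order $N\ln(1/\epsilon)$ of [1] is optimal even at constant confidence.

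### 5.2 Case Study Two: Power-Law Local Datasets

Fix $Q$ and a network with $m\ge2$. Let $q_i=q_1/i^2$, with $q_1\to\infty$ through values that make all sizes integers. Then $1/(2i^2)\le\omega_i\le1/i^2$, so $H\le\ln2+2\sum_i(\ln i)/i^2<3$. We compare three choices of probabilities, measuring the limiting cost in units of $N/\ln N$.

- **Tuned probabilities.** Push-LSVRG-UP has cost $\mathcal H^*<7$, for every $m$.
- **Equal probabilities $p_i=p$.** Here $\sum_i\omega_ir_i=p+m/N$. Every agent $i\le\sqrt{m/2}$ has $r_i\le p+m/N$. By Theorem 1(a), every method has cost at least $h_{\lfloor\sqrt{m/2}\rfloor}\ge\frac12\ln(m/2)$.
- **The usual rule $p_i=t/q_i$.** Here $r_i=(1+t)/q_i$, and $\Phi(r)\ge1/r_1$ gives $\mathcal H(r)\ge m\omega_1$. Every method has cost at least $m/2$.

For unequal datasets, the freedom to choose different probabilities can thus save an unbounded factor.

## 6 Conclusions and Future Work

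With large local datasets, independent triggering coins multiply the high-probability gradient complexity by a factor of order $1+H$. Under the conditions of Corollary 1(b), Push-LSVRG-UP attains the best leading constant of any method with its data-access mechanism. Further improvement requires a different mechanism, such as a shared coin.

Two questions remain open. When $H$ stays bounded and $m$ grows polynomially in $N$, our constants in the large-data regime differ by a factor of up to $4/3$. Also, our hard instances have very large dimension, and we do not know the smallest dimension in which the entropy factor is necessary.

## Appendix: Proofs of the Main Results

**Proof of Theorem 1.** Put $r_i=p_i+1/q_i$ and $\Phi=\Phi(r)$. Then

$$
W=N\sum_i\omega_ir_i=\frac{N\mathcal H(r)}\Phi.\tag{15}
$$

(a) Take $u=N$ in Proposition 1, so that $r^u=r$. Using $\rho^*\le1$, $h_m\le1+\ln m$ and $18e<50$, we obtain

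$$
\rho^*\Phi\le\ln(50m^3N).\tag{16}
$$

Combining this with (15) proves the claim.

(b) Put $y=\mathcal H(r)\ge\mathcal H^*\ge1$. Since $W\ge m$, equation (15) gives $\Phi\le Ny/m$. Take $u=1+\Phi\ln N$. From $\Phi\ge1/r_i$ we get $r_i^u\le r_i+1/u\le r_i(1+1/\ln N)$. Proposition 1 gives

$$
\rho^*\Phi\le\Big(1+\frac1{\ln N}\Big)\big(\ln(18m^2u)+\rho^*h_m\big).
$$

If $\Phi\le\ln^3N$, the second factor is at most $3\ln m+\mathcal O(\ln\ln N)$, and $3\ln m\le\ln(mN)$.

If $\Phi>\ln^3N$, then (16) gives $\rho^*h_m=\mathcal O(1/\ln N)$. The second factor is then at most $\ln(mNy)+\mathcal O(\ln\ln N)$.

In both cases, uniformly over all methods,

$$
\frac W{\rho^*}\ge(1-o(1))\frac{Ny}{\ln(mNy)}.
$$

For $N\ge3$, the last fraction increases in $y\ge1$. We may therefore replace $y$ by $\mathcal H^*$. Finally, $\ln\mathcal H^*\le\ln h_m=o(\ln N)$.

(c) Let $i$ minimize $r_i$. Since $W\ge Nr_i$, it suffices to prove $\rho\le2r_i$. Markov's inequality gives $\rho\le\rho^*\le1$, which settles the case $r_i\ge1/2$.

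If $r_i<1/2$, use the single letter $b=\{(i,1)\}$ with $l=2$ and $\beta=1/3$. The word $bb$ is unread with probability at least $(1-r_i)^K$. Apply Lemma 3 with $\eta=\frac12(1-r_i)^K$. On the resulting instance,

$$
\mathbb E\|\hat z_K-z^*\|^2\ge\frac{(1-r_i)^K}{16\,(3mq_i)^4}.
$$

Hence $\rho\le-\ln(1-r_i)\le2r_i$. ∎

**Proof of Theorem 2.** (a) Put $x=N/(m\kappa)$ and $a=1/(512\kappa\sqrt{4+x})$. Then

$$
\theta\le512a\kappa=(4+x)^{-1/2}\le1/2.
$$

Apply Lemma 5 with $r_i=1+\ln(1/\omega_i)$. By Lemma 1, the cost is

$$
\mathcal O\left(m\kappa\sqrt{4+x}+\frac{N(1+H)}{\ln(4+x)}\right).
$$

The claim follows from $\sqrt{4+x}=\mathcal O(1+x/\ln(2+x))$.

(b) Take $a=m\ln^2N/N$. In the large-data regime, $a\kappa\to0$ and $m/a=o(N/\ln N)$. Since $Q^2\le\kappa=N^{o(1)}$ and $m^3\le N$,

$$
\max\{\theta_1,\theta_2\}\le\frac{N^{o(1)}}{mN}.\tag{17}
$$

Thus $\ln(1/\theta)\ge(1-o(1))\ln N$. Both claims follow from Lemma 5, after taking the infimum over $r$ and using $\mathcal H^*\ge1$.

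(c) Keep the same $a$ and fix $\eta\in(0,1/4]$. By (17), $m\vartheta\to0$ and $\Lambda\ge(1-o(1))\ln(mN)$. Since $H\to\infty$, Lemma 6 gives

$$
C_{\rm UP}\le\frac{1+o(1)}{(1-2\eta)(1-\eta)}\cdot\frac{NH}{\ln(mN)}.
$$

Use $H\le\mathcal H^*$ and let $\eta\to0$. ∎

**Proof of Corollary 1.** (a) The lower bound follows from Theorem 1(a), using $m\le N$ and $\mathcal H^*\ge(1+H)/2$. The upper bound follows from Theorem 2(a), because $m\kappa\le N/(\zeta\ln N)$ and $\ln(N/(m\kappa))\ge\zeta\ln N$.

(b) Theorem 1(b) gives the lower bound. If $m=N^{o(1)}$, then $\ln(mN)\sim\ln N$, and Theorem 2(b) matches it. If $H\to\infty$, Theorem 2(c) matches it. For equal sizes, every subsequence has a further subsequence on which either $m$ is bounded or $H=\ln m\to\infty$. One of the first two cases then applies. ∎
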